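\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\cal C}}
\newcommand{\II}{{\cal I}}
\newcommand{\KK}{{\cal K}}
\newcommand{\NN}{{\cal N}}
\newcommand{\XX}{{\cal X}}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\artanh}{\mathop{\rm artanh}\nolimits}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Uniform tracking for the Burgers equation with two controlled modes: obstruction and cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
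\maketitle

\begin{abstract}
We consider the viscous Burgers equation on $(0,\pi)$ with the Dirichlet condition and a control in the span of $\sin x$ and $\sin2x$. Such a control is known to bring the solution close to any state at a given instant. We ask how well it can keep the solution close to a given curve at all instants. For a finite-dimensional subspace $Z\subset L^2$, we prove that every continuous curve can be followed with arbitrary accuracy, uniformly in time and modulo~$Z$, if and only if $Z$ contains $\sin x$. We then find the cost of holding the solution within~$\e$ of a fixed state, modulo $\sin x$, when no other force acts and the initial point may be chosen freely in that neighbourhood. For a sine polynomial of degree $N\ge2$, the cost is of exact order $\e^{-(2N+1)}$. For the worst state in the unit ball of the Sobolev space of sine series of order $s>0$, its logarithm is of exact order $\e^{-1/s}\log(1/\e)$.
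\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}
\label{s0}
Agrachev and Sarychev~\cite{AS05,AS06} discovered that a force acting on a few Fourier modes makes the 2D Navier--Stokes system approximately controllable. Their method has since been carried over to many equations and, recently, to localised forces~\cite{BDP}. Shirikyan~\cite{Shi} gave an account of it for the problem
\begin{equation} \label{0.1}
\p_tu-\nu\p_x^2u+u\,\p_xu=h(t,x)+\eta(t,x),\qquad u(t,0)=u(t,\pi)=0,
\end{equation}
in which $\nu>0$ and $h$ are given, and the control $\eta$ takes values in the plane $E$ spanned by $\sin x$ and $\sin2x$. He proved that $u(T)$ can be placed arbitrarily close to any point of~$L^2$, and that a finite-dimensional functional of $u(T)$ can be prescribed exactly at the same time, provided that the point is regular for it.

These statements concern one instant. For the whole trajectory, the results known to us use a weak topology in time. Nersesyan~\cite{Ner} showed that solutions of the 3D Navier--Stokes system with a finite-dimensional control approximate prescribed curves in the {\it relaxation norm\/}, that is, after integration in~$t$. Rissel and Tucsnak~\cite{RT} established tracking in that norm for a class of finite-dimensional quadratic systems and pointed out obstructions for stronger norms. Closeness in the relaxation norm allows large oscillations in any number of modes.

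We show that, for~\eqref{0.1}, the oscillations can be confined to a single mode, that this mode cannot be avoided, and we compute the price of the confinement.
\begin{itemize}
\item
Let $Z\subset L^2$ be finite-dimensional. All continuous curves in $L^2$ can be approximated by solutions, uniformly in time and modulo~$Z$, if and only if $\sin x\in Z$ (Theorem~\ref{t2.2}). Thus, two scalar controls steer all the modes but the first along any path. On the other hand, giving up the modes $2,\dots,N$ is not enough, however large $N$ is.
\item
Let $h=0$, and consider the least norm of a control for which some solution stays within $\e$ of a state~$\gamma$, modulo $\sin x$, during the time~$T$. For each $\gamma\in L^2$, we decide whether this cost grows polynomially in $1/\e$ and, if so, find its exact order (Theorem~\ref{t3.1}). It is $\e^{-(2N+1)}$ for a sine polynomial of degree $N\ge2$.
\item
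In the same setting, the logarithm of the largest cost over the unit ball of the Sobolev space $V^s$ defined below is of exact order $\e^{-1/s}\log(1/\e)$ (Theorem~\ref{t3.2}).
\end{itemize}

Several ideas in the proofs come from earlier work. The special role of $\sin x$ is suggested by the convexification step in~\cite[Section~2.3]{Shi}, where a new direction is produced from a large multiple of $\sin x$ and a small multiple of another function. Following a non-admissible curve with rapidly oscillating inputs is classical for driftless ODEs~\cite{Liu}, and our choice of harmonics is a variant of that of Murray and Sastry~\cite{MS}. The cost of staying in a thin tube has been studied in finite dimension, mostly for sub-Riemannian tubes, under the name of complexity; see~\cite{BG,JP,MP}. Quadratic terms of definite sign are a well-known obstruction to local controllability, in particular for the Burgers equation~\cite{Mar,BM}. The obstruction and the lower bounds obtained here hold for controls of any size.

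Section~\ref{s1} contains a stability estimate that is insensitive to fast oscillations of the first mode. Tracking is treated in Section~\ref{s2} and its cost in Section~\ref{s3}. Three elementary lemmas are proved in the appendix.

\subsection*{Notation}
The numbers $\nu,T>0$ are fixed, and $J_T=[0,T]$.

\smallskip\noindent
$L^2=L^2(0,\pi)$ carries the inner product $(u,v)=\frac2\pi\int_0^\pi uv\,dx$ and the norm $\|\cdot\|$. The functions $e_k=\sin kx$, $k\ge1$, form an orthonormal basis, and $u_k=(u,e_k)$.

\smallskip\noindent
$E_k$ is the span of $e_1,\dots,e_k$, so that $E=E_2$. We write $P_k$ for the orthogonal projection onto $E_k$ and set $Q=I-P_1$. The elements of $\bigcup_kE_k$ are called {\it sine polynomials\/}. For a sine series~$f$, we put $\deg f=\sup\{k:f_k\ne0\}$, with $\deg0=0$.

\smallskip\noindent
$V^s$ is the space of sine series with $\|u\|_s^2=\sum_kk^{2s}u_k^2<\infty$, identified with that of odd $2\pi$-periodic $H^s$ functions. In particular, $V^1=H_0^1$. We set $V^\infty=\bigcap_sV^s$ and $[u]_s=\sum_kk^s|u_k|$.

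\smallskip\noindent
$\XX_T=C(J_T,L^2)\cap L^2(J_T,V^1)$.

\smallskip\noindent
$\langle\cdot\rangle$ is the mean value of a $2\pi$-periodic function of a variable~$\theta$. A dot denotes the derivative in~$t$.

\section{Cauchy problem}
\label{s1}
\subsection{Well-posedness and the first mode}
For $h,\eta\in L^1(J_T,L^2)$ and any initial state in~$L^2$, problem~\eqref{0.1} has a unique solution $u\in\XX_T$, which depends continuously on these data; see~\cite[Theorem~1.1 and Remark~1.2]{Shi}. Set
$$
B(u)=u\,\p_xu,\qquad A(u)=-\nu\p_x^2u+B(u),\qquad Lu=\p_x(u\sin x).
$$
For $u\in L^2$, we regard $A(u)$ and $Lu$ as odd periodic distributions: if $\varphi\in V^\infty$, then
\begin{equation} \label{1.1}
(A(u),\varphi)=-\nu(u,\varphi'')-\tfrac12(u^2,\varphi'),\qquad
(Lu,\varphi)=(u,L^*\varphi),
\end{equation}
where $L^*\varphi=-\varphi'\sin x$. With the convention $e_0=0$, a direct computation gives
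\begin{gather}
A(v+ae_1)=A(v)+aLv+\nu ae_1+\tfrac12a^2e_2\quad\mbox{for $a\in\R$},\label{1.2}\\
Le_1=e_2,\qquad L^*e_k=\tfrac k2(e_{k-1}-e_{k+1}),\label{1.3}\\
B(y)\in E_{2k},\quad (B(y),e_{2k})=\tfrac k2\,y_k^2\quad\mbox{for $y\in E_k$}.\label{1.4}
\end{gather}
The last two terms of~\eqref{1.2} lie in $E$ and can be absorbed by the control. Every $f\in E_{n+1}$ has a decomposition, linear in~$f$, of the form
\begin{equation} \label{1.5}
f=Lp+be_1,\qquad p\in E_n,\quad b\in\R,\quad \|p\|+|b|\le Cn\|f\|.
\end{equation}
Indeed, by~\eqref{1.3} we can take $p_k=\sum_{i\ge0}2f_{k+1+2i}/(k+1+2i)$ and $b=f_1+p_2/2$.

Let $X_r$, $r\in\R$, be the flow of the vector field $\sin x\,\p_x$ on the circle. It is given by
$$
e^{iX_r(x)}=\frac{e^{ix}-\tau}{1-\tau e^{ix}},\qquad \tau=\tanh\frac r2.
$$
The operators $G_rv=(v\circ X_r)\,\p_xX_r$ form a group, and $\p_rG_r=LG_r=G_rL$. They are bounded on $V^s$ for each integer $s\ge0$, uniformly in $|r|\le1$. Since $G_re_1=-\p_x\cos X_r$, expanding the above fraction yields
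\begin{equation} \label{1.6}
G_re_1=(1-\tau^2)\sum_{k\ge1}k\tau^{k-1}e_k.
\end{equation}

\subsection{Stability under oscillations of the first mode}
The point of the next estimate is that it does not involve the size of~$\dot r$.

\begin{proposition} \label{p1.1}
Let $J=[t_0,t_1]\subset J_T$ and $U=(\kappa+\dot r)e_1+v$, where $\kappa\ge0$ is a constant, and $r:J\to[-1,1]$ and $v:J\to V^\infty$ are smooth. Let $u$ be a solution of~\eqref{0.1} on~$J$, set $\rho=\p_tU+A(U)-h-\eta$, and assume that
$$
D:=\|U(t_0)-u(t_0)\|+\|\rho\|_{L^1(J,L^2)}\le1.
$$
Then, with a constant $C$ depending only on $\nu$ and~$T$,
$$
\sup_J\|U-u\|\le C\beta D,\qquad\beta:=1+\kappa+\sup_J\|v\|_{L^\infty}^2.
$$
\end{proposition}

\begin{proof}
The function $w=U-u$ satisfies
$$
\p_tw-\nu\p_x^2w+(\kappa+\dot r)Lw+\p_x(vw-\tfrac12w^2)=\rho.
$$
Multiplication by a regularisation of the sign of $w$ gives the usual $L^1$ contraction estimate, whence $\|w(t)\|_{L^1}\le CD\le C$.

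We now multiply by $\mu w$, where $\mu=\cosh r+\cos x\sinh r\in[e^{-1},e]$. We have $\p_r\mu=\mu\cos x-\p_x\mu\sin x$, so that
$$
\int\mu w\,Lw\,dx=\frac12\int(\p_r\mu)w^2dx.
$$
Hence the term containing $\dot r$ cancels the one produced by the time derivative of~$\mu$. After integration by parts, the cubic term is bounded by $C\|w\|_{L^1}\|w\|_{L^\infty}^2\le C\|w\|\,\|w\|_1$, and the term with $v$ by $C\|v\|_{L^\infty}\|w\|\,\|w\|_1$. Therefore,
$$
\frac{d}{dt}\int\mu w^2dx+c\|w\|_1^2\le C\beta\|w\|^2+C\|\rho\|\,\|w\|.
$$
As $\|w\|^2\le C\|w\|_{L^1}\|w\|_1$, the first term on the right does not exceed $c\|w\|_1^2+C\beta^2D^2$. Integrating, we get $\sup\|w\|^2\le C\beta^2D^2+CD\sup\|w\|$, and the assertion follows.
\end{proof}

\section{Uniform tracking}
\label{s2}
\subsection{Statement of the result and plan of the proof}
Throughout this section, $h\in L^1(J_T,L^2)$ is arbitrary.

\begin{definition} \label{d2.1}
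Equation~\eqref{0.1} has the {\it tracking property modulo\/} a subspace $Z\subset L^2$ if, for any $\gamma\in C(J_T,L^2)$ and $\e>0$, there is $\eta\in L^1(J_T,E)$ such that the solution issued from $\gamma(0)$ satisfies
$$
\sup_{t\in J_T}\dist\bigl(u(t)-\gamma(t),Z\bigr)<\e.
$$
\end{definition}

\begin{theorem} \label{t2.2}
Let $Z\subset L^2$ be a finite-dimensional subspace. Then~\eqref{0.1} has the tracking property modulo $Z$ if and only if $\sin x\in Z$. Moreover, for any $\gamma\in C(J_T,L^2)$ and $\e>0$, there is $\eta\in C^\infty(J_T,E)$ such that the solution issued from $\gamma(0)$ satisfies
\begin{equation} \label{2.1}
\sup_{J_T}\|Q(u-\gamma)\|+\|u(T)-\gamma(T)\|
+\sup_{t\in J_T}\Bigl\|\int_0^t(u-\gamma)\,dt'\Bigr\|<\e.
\end{equation}
\end{theorem}

The second and third terms in~\eqref{2.1} express approximate controllability and tracking in the relaxation norm. The first one implies that the infinite-dimensional functional $Q$ is exactly controllable, if the control is not required to be integrable up to the final time.

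\begin{corollary} \label{c2.3}
For any initial state in $L^2$ and any $\hat u\in L^2$, there is $\eta\in L^1_{\rm loc}([0,T),E)$ such that $Qu(t)\to Q\hat u$ in $L^2$ as $t\to T$.
\end{corollary}

\begin{proof}
Let $0=t_0<t_1<\cdots$ converge to~$T$. On $[t_j,t_{j+1}]$, apply~\eqref{2.1} with $\e=2^{-j}$ to the segment joining $u(t_j)$ to~$\hat u$. For $j\ge1$, we get $\|u(t_j)-\hat u\|\le2^{1-j}$, and hence $\|Q(u-\hat u)\|\le3\cdot2^{-j}$ on that interval.
\end{proof}

We derive Theorem~\ref{t2.2} from two propositions, which are established in Sections~\ref{s2.2} and~\ref{s2.3}.

\begin{proof}[Proof of Theorem~\ref{t2.2}]
\underline{\sl Step~1: Approximate solutions}.
A force $Lp$, where $p$ is a sine polynomial, can be imitated by an $E$-valued control that makes only the first mode large. The explicit bounds and the parameter $\kappa$ below will be needed in Section~\ref{s3}.

\begin{proposition} \label{p2.4}
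Let $J=[t_0,t_1]$, let $n\ge2$ be an integer, and let $K\ge n$, $0<\delta\le\frac1{4n}$, and $0\le\kappa\le\delta^{-1}$. Let $g:J\to V^\infty$ and $p:J\to E_n$ be smooth, and set
\begin{equation} \label{2.2}
H=\p_tg+A(g)+\kappa Lg-Lp.
\end{equation}
Assume that the norms of $g$, $H$, and $(1+\kappa)^{-1}p$ in $C^2(J,V^4)$ do not exceed~$K$. Choose any $\omega\ge(1+\kappa)(2/\delta)^n$ and put $r(t)=2\artanh(\delta\cos\omega(t-t_0))$. Then there are smooth functions $v:J\to V^\infty$ and $\eta:J\to E$ such that, with $U=(\kappa+\dot r)e_1+v$, we have on~$J$
\begin{gather*}
\|v-g\|_1\le K^C\delta,\qquad \|\eta\|\le K^C\delta\omega^2,\\
\|\p_tU+A(U)-H-\eta\|\le K^C\delta^2,
\end{gather*}
where $C$ depends only on~$\nu$.
\end{proposition}

Note that $|r|\le3\delta\le1$, so that $U$ has the form required in Proposition~\ref{p1.1}.

\medskip
\underline{\sl Step~2: Sufficiency}.
It is enough to prove~\eqref{2.1}. We first use the zero control on an interval $[0,t_0]$, where $t_0\in(0,T)$ is chosen so that $\|u-\gamma\|<\e$ on it and $u(t_0)\in V^1$. Put $J=[t_0,T]$. For a large~$k$, the curve
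$$
\tilde\gamma(t)=u(t_0)+P_k\bigl(\gamma(t)-\gamma(t_0)\bigr)
$$
belongs to $C(J,V^1)$ and satisfies $\|\tilde\gamma-\gamma\|<2\e$ on~$J$. We fix this curve.

Given $\alpha\in(0,\frac14)$, choose $N$ and $g,\tilde h\in C^\infty(J,E_N)$ such that
$$
\sup_J\|g-\tilde\gamma\|_1\le\alpha,\qquad\|h-\tilde h\|_{L^1(J,L^2)}\le\alpha.
$$
By~\eqref{1.5}, we can write $\p_tg+A(g)-\tilde h=Lp+be_1$ with smooth $p:J\to E_{2N}$ and $b:J\to\R$. Apply Proposition~\ref{p2.4} with $n=2N$ and $\kappa=0$, so that $H=\tilde h+be_1$. We take $\delta$ so small that $(1+T)K^C\delta\le\alpha$, and $\omega$ such that $\omega(T-t_0)$ is a multiple of~$2\pi$. Then $\dot r(t_0)=\dot r(T)=0$.

Continue $u$ to $J$ with the control $\eta+be_1$. In Proposition~\ref{p1.1}, we have $D\le4\alpha$, and $\beta$ is bounded in terms of $\tilde\gamma$ alone. Thus, for small~$\alpha$,
$$
\|u-\gamma-\dot re_1\|\le3\e,\quad |r|\le\e\quad\mbox{on $J$}.
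$$
The left-hand side of~\eqref{2.1} is therefore at most $(8+3T)\e$. It remains to rename $\e$ and to approximate the control in $L^1(J_T,E)$ by a smooth one.

\medskip
\underline{\sl Step~3: A bound independent of the control}.
If $Z$ does not contain the first mode, then a solution that remains near $Z$ cannot be large in mean square at the beginning of its life.

\begin{proposition} \label{p2.5}
Let $Z\subset L^2$ be a finite-dimensional subspace with $e_1\notin Z$. Then there are $T_0\in(0,T]$ and $C>0$ such that any solution $u\in\XX_T$ of~\eqref{0.1} with $\eta\in L^1(J_T,E)$, $u(0)=0$, and $\sup_{J_T}\dist(u,Z)\le2$ satisfies
$$
\int_0^{T_0}\|u(t)\|^2dt\le C.
$$
\end{proposition}

\underline{\sl Step~4: Necessity}.
Let $e_1\notin Z$. Take a sine polynomial $\psi$ of unit norm orthogonal to $Z+E$, and set $\gamma(t)=\sin(n\pi t/T_0)\psi$. Suppose that $u$ follows $\gamma$ modulo $Z$ with accuracy~$\frac12$. Then the variation of $(u,\psi)$ on $[0,T_0]$ is at least $n-1$. On the other hand, by~\eqref{1.1},
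$$
\Bigl|\frac{d}{dt}(u,\psi)\Bigr|\le C(1+\|u\|^2)+\|h\|,
$$
so that Proposition~\ref{p2.5} bounds this variation independently of~$n$. For large~$n$, we reach a contradiction.
\end{proof}

\subsection{Approximate solutions}
\label{s2.2}
We prove Proposition~\ref{p2.4}. Here $O(\alpha)$ denotes a quantity bounded by $K^C\alpha$ uniformly in $(t,\theta)$, with $C=C(\nu)$.

\smallskip
{\it Step~1: Moving frame}.
We regard $r=2\artanh(\delta\cos\theta)$ as a function of the fast variable $\theta=\omega(t-t_0)$ and note that $\langle r\rangle=0$. Lemma~\ref{l4.1}, applied to~$p(t)$, provides a smooth scalar function $c(t,\theta)$ such that
\begin{equation} \label{2.3}
|c|+|\p_tc|+|\p_t^2c|=O(\delta\omega),\qquad
\|\langle c\,G_re_2\rangle-Lp\|=O(\delta^3).
\end{equation}
Set $a=\kappa+\dot r$ and
$$
\eta=(\dot a+\nu a)e_1+(\tfrac12a^2+c)e_2,\qquad v=G_{-r}(g+z),
$$
where $z=z(t,\theta)$ is periodic in $\theta$ and will be chosen below. Since $a=O(\delta\omega)$ and $\dot a=O(\delta\omega^2)$, the bound for $\eta$ holds. It follows from~\eqref{1.2} and~\eqref{2.2} that
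\begin{equation} \label{2.4}
G_r\bigl(\p_tU+A(U)-H-\eta\bigr)=\omega\p_\theta z+Lp-c\,G_re_2+\NN(z),
\end{equation}
where, with $\p_tz$ taken at fixed~$\theta$,
\begin{align*}
\NN(z)&=\p_tz+\kappa Lz+W(t,r,z),\\
W(t,r,z)&=G_r\bigl(A(G_{-r}(g+z))-H\bigr)-\bigl(A(g)-H\bigr).
\end{align*}
We have $W(t,0,0)=0$. The mapping $A:V^{s+2}\to V^s$ is a continuous quadratic polynomial for $s\ge0$, and each derivative in $r$ costs one derivative in~$x$. By Taylor's formula, if $\|z\|_4=O(\delta)$, then
\begin{equation} \label{2.5}
\|W(t,r,z)-r\,\p_rW(t,0,0)-\p_zW(t,0,0)z\|=O(\delta^2).
\end{equation}

{\it Step~2: Correctors}.
For a periodic function~$\varphi(\theta)$, let $\II\varphi$ be the primitive of $\varphi-\langle\varphi\rangle$ with zero mean value. We take $z=z^0+z^1$, where
$$
z^0=\omega^{-1}\II(c\,G_re_2),\qquad z^1=-\omega^{-1}\II\,\NN(z^0).
$$
By~\eqref{2.3}, $z^0=O(\delta)$ in $C^2(J,V^4)$. As $\kappa\delta\le1$, it follows that $\NN(z^0)=O(1)$ and $z^1=O(\omega^{-1})$ in $C^1(J,V^2)$. In particular, $\|v-g\|_1=O(\delta)$.

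With this choice, the right-hand side of~\eqref{2.4} equals
$$
\bigl(Lp-\langle c\,G_re_2\rangle\bigr)+\langle\NN(z^0)\rangle+\bigl(\NN(z^0+z^1)-\NN(z^0)\bigr).
$$
We estimate the three terms in~$L^2$. The first is $O(\delta^3)$ by~\eqref{2.3}. The second is $O(\delta^2)$ by~\eqref{2.5}, because $r$ and $z^0$ have zero mean value. The third is $O((1+\kappa)/\omega)$, which is $O(\delta^2)$ since $n\ge2$. The proposition is proved.

\subsection{A bound independent of the control}
\label{s2.3}
We prove Proposition~\ref{p2.5}. Let $Z'$ consist of the sine polynomials in~$Z$, and let $Z''$ be a complement of $Z'$ in~$Z$. Fix $N\ge2$ with $Z'\subset E_N$. Since $Z''\cap E_{2N}=\{0\}$, the projection $\Pi=P_{N_1}-P_{2N}$ is injective on $Z''$ for a large~$N_1$. Write
$$
u=y+z+w,\qquad y\in Z',\quad z\in Z'',\quad w\perp Z,\quad\|w\|\le2,
$$
and set $\tilde u=u-\int_0^th\,dt'$. No constant below depends on $u$ or~$\eta$.

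\smallskip
{\it Step~1: Two differential inequalities}.
Let $X=(1+\|\Pi\tilde u\|^2)^{1/2}$. The injectivity of $\Pi$ on $Z''$ gives $\|u-y\|\le CX$. Since $\Pi\eta=0$ and $\Pi A(y)=0$, relation~\eqref{1.1} implies that $X\in C^1(J_T)$ and
\begin{equation} \label{2.6}
\dot X\le\|\Pi(A(u)-A(y))\|\le C_1(X+\|y\|)X.
\end{equation}
Put $K=C_1^2+2C_1+4$. By Lemma~\ref{l4.2}, there is a sine polynomial $\varphi\perp E$ such that
$$
-(B(y),\varphi)\ge\|y\|^2+K(y,\varphi)^2\quad\mbox{for all $y\in Z'$}.
$$
The function $Y=(\tilde u,\varphi)$ is also of class~$C^1$, and
$$
|Y-(y,\varphi)|\le CX,\qquad|\dot Y+(B(y),\varphi)|\le C(X\|y\|+X^2).
$$
Consequently, for some $C_2\ge1$,
\begin{equation} \label{2.7}
\dot Y\ge\tfrac12\|y\|^2+\tfrac12KY^2-C_2^2X^2.
\end{equation}

{\it Step~2: An invariant cone}.
At any instant when $Y\ge C_2X$, inequalities~\eqref{2.6} and~\eqref{2.7} and the choice of $K$ yield
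$$
\frac{\dot Y}{Y}\ge\frac{\|y\|^2}{2Y}+\Bigl(\frac K2-1\Bigr)Y\ge C_1(\|y\|+Y)+Y>\frac{\dot X}{X}.
$$
Hence, once the inequality $Y\ge C_2X$ holds, it persists, and $\dot Y\ge Y^2$ from then on. Since $Y$ does not blow up on~$J_T$, we conclude that
\begin{equation} \label{2.8}
Y\le C_2X+2/T\quad\mbox{on $[0,T/2]$}.
\end{equation}

{\it Step~3: Conclusion}.
We have $X(0)=1$ and $Y(0)=0$. Let $[0,t_1]$ be the largest subinterval of $[0,T/2]$ starting at zero on which $X\le2$. Integrating~\eqref{2.7} and using~\eqref{2.8}, we get $\int_0^{t_1}\|y\|^2dt\le C_3$. If $t_1<T/2$, then $X(t_1)=2$, and~\eqref{2.6} gives
$$
\log2\le C_1\bigl(2t_1+\sqrt{C_3t_1}\,\bigr).
$$
In either case, $t_1$ is bounded below by a constant $T_0>0$. Since $\|u\|\le\|y\|+CX$, the proposition follows.

\section{Cost of holding a state}
\label{s3}
\subsection{Main results}
From now on, $h=0$, and an exponent $q\in[1,\infty]$ is fixed. For $\gamma\in L^2$ and $\e>0$, the {\it holding cost\/} $\CC(\gamma,\e)$ is the infimum of $\|\eta\|_{L^q(J_T,E)}$ over the controls for which~\eqref{0.1} has a solution $u\in\XX_T$ with
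\begin{equation} \label{3.1}
\|Q(u(t)-\gamma)\|\le\e\quad\mbox{for all $t\in J_T$}.
\end{equation}
The initial state is subject to no condition other than~\eqref{3.1}. The cost is finite by Theorem~\ref{t2.2}. Let us set
$$
d(\gamma)=\min_{c\in\R}\deg A(\gamma+ce_1).
$$
This is the least degree of a force for which $\gamma$ is an equilibrium modulo the first mode.

Suppose that $d(\gamma)<\infty$, and let $g=\gamma+ce_1$ realise the minimum. Then $\nu g'-g^2/2$ is a trigonometric polynomial, and a bootstrap argument shows that $g\in V^\infty$. If $d(\gamma)\le2$, which is the case for $\gamma\in E_1$, then $g$ is a stationary solution with the control $A(g)\in E$, and the cost is bounded as $\e\to0$. The next theorem covers all other states. We write $\asymp$ when the ratio of the two sides lies between positive constants for all small~$\e$.

\begin{theorem} \label{t3.1}
Let $h=0$, $\gamma\in L^2$, and $d=d(\gamma)$.
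\begin{itemize}
\item[\rm(a)] If $\gamma$ is a sine polynomial of degree $N\ge2$, then $\CC(\gamma,\e)\asymp\e^{-(2N+1)}$.
\item[\rm(b)] If $\gamma$ is not a sine polynomial and $3\le d<\infty$, then $\CC(\gamma,\e)\asymp\e^{-(2d-3)}$.
\item[\rm(c)] If $d=\infty$, then $\e^k\CC(\gamma,\e)\to\infty$ as $\e\to0$ for every~$k$.
\end{itemize}
The constants depend only on $\gamma$, $\nu$, and~$T$.
\end{theorem}

In case~(a), we have $d=2N$ by~\eqref{1.4}, so a direct imitation of the missing force would cost $\e^{-(4N-3)}$. For $N\ge3$, the true cost is smaller. The gain comes from giving the first mode a mean value of order~$1/\e$.

\begin{theorem} \label{t3.2}
Let $h=0$ and $s>0$. Then, with constants depending only on $s$, $\nu$, and~$T$,
$$
\log\sup_{\|\gamma\|_s\le1}\CC(\gamma,\e)\asymp\e^{-1/s}\log\frac1\e.
$$
\end{theorem}

\begin{remark}
The lower bounds remain true if one also imposes $u(0)=\gamma$. Our proofs of the upper bounds use the freedom in the choice of~$u(0)$.
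\end{remark}

By H\"older's inequality, it suffices to establish the upper bounds for $q=\infty$ and the lower bounds for $q=1$.

\subsection{Upper bounds}
In each of the three cases below, we choose time-independent $g$ and $p$ such that the function~\eqref{2.2} satisfies $\|QH\|\le K\delta^2$. We apply Proposition~\ref{p2.4} on $J_T$ with $\omega=(1+\kappa)(2/\delta)^n$ and let $u$ be the solution issued from $U(0)$ with the control $\eta+P_1H$. In Proposition~\ref{p1.1}, we then have $D\le K^C\delta^2$ and $\beta\le K^C\delta^{-1}$. Hence there is $C=C(\nu,T)$ such that, whenever $K^C\delta\le1$,
\begin{equation} \label{3.2}
\sup_{J_T}\|Q(u-g)\|\le K^C\delta,\quad
\sup_{J_T}\|\eta+P_1H\|\le K^C\delta(1+\kappa)^2(2/\delta)^{2n}.
\end{equation}

{\it Theorem~\ref{t3.1}\,{\rm(a)}}.
By~\eqref{1.5}, there are sine polynomials $g^1$ and $g^2$ such that
$$
A(\gamma)+Lg^1\in E_1,\qquad A'(\gamma)g^1+Lg^2\in E_1,
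$$
where $A'$ is the derivative of~$A$. Take
$$
n=N,\quad\kappa=\delta^{-1},\quad p=\kappa\gamma,\quad g=\gamma+\delta g^1+\delta^2g^2.
$$
Then $H=A(g)+Lg^1+\delta Lg^2$, so that our requirements are met with $K$ independent of~$\delta$. Choosing $\delta$ to be a small multiple of~$\e$, we obtain~\eqref{3.1} from~\eqref{3.2}, with a control of size at most $C\e^{-(2N+1)}$.

\smallskip
{\it Theorem~\ref{t3.1}\,{\rm(b)}}.
Let $g=\gamma+ce_1\in V^\infty$ be such that $A(g)\in E_d$, and write $A(g)=Lp+be_1$ with $p\in E_{d-1}$. Take $n=d-1$ and $\kappa=0$, so that $H=be_1$. With $\delta$ a small multiple of~$\e$, estimates~\eqref{3.2} give the bound $C\e^{-(2d-3)}$.

\smallskip
{\it Theorem~\ref{t3.2}}.
Let $\|\gamma\|_s\le1$, $N=\lceil(2/\e)^{1/s}\rceil$, and $g=P_N\gamma$, so that $\|\gamma-g\|\le\e/2$. Write $A(g)=Lp+be_1$, and take $n=2N$ and $\kappa=0$. In view of the estimate in~\eqref{1.5}, we can choose $K=N^{C'}$ with $C'=C'(\nu)$. Then $\delta=\e N^{-C''}$, with a large $C''=C''(\nu,T)$, ensures~\eqref{3.1}. By~\eqref{3.2},
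$$
\log\CC(\gamma,\e)\le CN\log(N/\e)\le C\e^{-1/s}\log(1/\e).
$$

\subsection{Displacement generated by the first mode}
\label{s3.3}
Neither $\CC(\gamma,\e)$ nor $d(\gamma)$ depends on the first coefficient of~$\gamma$, so we assume that it vanishes. Let $\e\le1$, and let $u$ be any solution satisfying~\eqref{3.1}, with $\eta\in L^1(J_T,E)$. Then
$$
u=ae_1+\gamma+w,\qquad w\perp e_1,\quad\|w\|\le\e,
$$
where $a$ is absolutely continuous. We set
$$
\Gamma=\|\gamma\|,\quad\ell=L\gamma,\quad f=A(\gamma),\quad
\xi(t)=\int_0^ta\,dt',\quad\Lambda=\int_0^T|a|\,dt.
$$
In this subsection, constants depend only on $\nu$, $T$, and an upper bound for~$\Gamma$.

The following inequality is the basis of all the lower bounds. Its last term shows that, while the displacement $\xi$ oscillates within a range~$R$, the influence of the control on the $k$-th mode is damped by a factor of order~$R^{k-3}$.

\begin{proposition} \label{p3.4}
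Let $k\ge3$, $0<R\le\frac1{2k}$, and let $r$ be an absolutely continuous function on a closed interval $J\subset J_T$ such that $|r|\le R$. Then
\begin{multline} \label{3.3}
\Bigl|\int_J(a\ell_k+f_k)\,dt\Bigr|\le C_1(\e+\Gamma k^2R^2)\\
+C_1(\e+\Gamma kR)\int_J\bigl(k|a-\dot r|+k^2\bigr)dt+12\e(4R)^{k-3}\int_J|a|\,dt.
\end{multline}
\end{proposition}

\begin{proof}
For $\varphi\in V^\infty$ orthogonal to~$E$, relations~\eqref{0.1} and~\eqref{1.2} give
$$
\frac{d}{dt}(w,\varphi)=-(A(\gamma+w),\varphi)-a(\ell,\varphi)-a(w,L^*\varphi).
$$
Moreover, by~\eqref{1.1},
\begin{equation} \label{3.4}
\begin{gathered}
|(\ell,\varphi)|\le\Gamma[\varphi]_1,\qquad|(f,\varphi)|\le C\Gamma[\varphi]_2,\\
|(A(\gamma+w)-f,\varphi)|\le C\e[\varphi]_2.
\end{gathered}
\end{equation}
Let $M=(I-P_2)L^*$, so that $L^*\varphi=M\varphi+\frac32\varphi_3e_2$ for $\varphi\perp E$. We use the moving test function $\Phi=\Phi(r(t))$ of Lemma~\ref{l4.3}, which is orthogonal to $E$ and satisfies $\p_r\Phi=M\Phi$, $\Phi(0)=e_k$. Set
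$$
Y=(w,\Phi(r))+\int_0^r(\ell,\Phi(r')-e_k)\,dr'.
$$
Differentiating, we find
\begin{align*}
\dot Y+a\ell_k+f_k={}&-(a-\dot r)\bigl((w,M\Phi)+(\ell,\Phi-e_k)\bigr)\\
&-(f,\Phi-e_k)-(A(\gamma+w)-f,\Phi)-\tfrac32\,aw_2\Phi_3.
\end{align*}
By~\eqref{3.4} and Lemma~\ref{l4.3}, the right-hand side is bounded in absolute value by
$$
C(\e+\Gamma kR)\bigl(k|a-\dot r|+k^2\bigr)+12\e(4R)^{k-3}|a|,
$$
and $|Y|\le C(\e+\Gamma k^2R^2)$. Integration over $J$ gives~\eqref{3.3}.
\end{proof}

Given $R>0$, we separate the slow part of the displacement. Put $t_0=0$, and let $t_{i+1}$ be the first instant after $t_i$ at which $|\xi(t)-\xi(t_i)|=R/2$. There is a last such instant $t_n\le T$, possibly with $n=0$. Let $\tilde\xi$ be the continuous function that coincides with $\xi$ at the points~$t_i$, is affine between them, and is constant on $[t_n,T]$. Then $|\xi-\tilde\xi|\le R$, and the total variation of $\tilde\xi$ is $S:=nR/2$.

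\begin{lemma} \label{l3.5}
{\rm(i)} If $j\ge3$, $R\le\frac1{2j}$, and $C_1(\e+\Gamma j^2R^2)\le|\ell_j|R/4$, then
$$
|\ell_j|S\le C\bigl(|f_j|+(\e+\Gamma jR)j^2+\e(4R)^{j-3}\Lambda\bigr).
$$
{\rm(ii)} If $k\ge3$ and $R\le\frac1{2k}$, then
$$
|\ell_k\xi(T)+Tf_k|\le C\bigl((\e+\Gamma kR)(kS+k^2)+\e(4R)^{k-3}\Lambda\bigr).
$$
{\rm(iii)} If $\Lambda\ge\max(4S,8R)$, then
$$
\|\eta\|_{L^1(J_T,E)}\ge\frac{\Lambda^2}{32TR}-C(1+\Lambda).
$$
\end{lemma}

\begin{proof}
(i) Apply~\eqref{3.3} with $k=j$, $J=[t_i,t_{i+1}]$, and $r=\xi-\xi(t_i)$. Here $\dot r=a$ and $|\int_Ja\,dt|=R/2$. The first term on the right is absorbed by the left-hand side, and we sum over $i<n$.

(ii) Apply~\eqref{3.3} with $J=J_T$ and $r=\xi-\tilde\xi$, noting that $\int_J|a-\dot r|\,dt=S$.

(iii) Divide $J_T$ into $l=\lfloor\Lambda/(8R)\rfloor\ge\Lambda/(16R)$ equal intervals. On each such interval~$J$, the function $a$ either keeps its sign or vanishes somewhere, so that
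$$
\int_J|a|\,dt\le\Bigl|\int_Ja\,dt\Bigr|+\frac Tl\int_J|\dot a|\,dt.
$$
Summing, we get $\Lambda\le S+2lR+(T/l)\|\dot a\|_{L^1}$. Since $S+2lR\le\Lambda/2$, it follows that $\|\dot a\|_{L^1}\ge\Lambda^2/(32TR)$. Finally, the projection of~\eqref{0.1} onto~$e_1$, together with~\eqref{1.1} and~\eqref{1.2}, shows that $|\dot a-\eta_1|\le C(1+|a|)$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{t3.1}}
Let $m=N$ in case~(a), let $m=d-2$ in case~(b), and let $m$ be any positive integer in case~(c). We have to show that $\|\eta\|_{L^1}\ge c\e^{-(2m+1)}$ for small~$\e$. Constants may now depend on $\gamma$ and~$m$.

\smallskip
{\it Step~1: Choice of the modes}.
There is $j\ge\max(3,m+1)$ with $\ell_j\ne0$. Indeed, $\ell_k=\frac k2(\gamma_{k-1}-\gamma_{k+1})$ by~\eqref{1.3}. In case~(a), we take $j=N+1$. In the other cases, $\gamma$ is not a sine polynomial, and since $\gamma_k\to0$, infinitely many $\ell_k$ are non-zero.

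Next, there is no $b\in\R$ such that $f_k+b\ell_k=0$ for all $k\ge m+2$. In case~(a), this is because $2N\ge m+2$, $\ell_{2N}=0$, and $f_{2N}\ne0$ by~\eqref{1.4}. In the other cases, it follows from~\eqref{1.2} and the inequality $d\ge m+2\ge3$. An inconsistent system of linear equations in one unknown has an inconsistent subsystem of at most two equations. Hence there is a finite set $\KK$ of integers $k\ge m+2$ such that
\begin{equation} \label{3.5}
\inf_{b\in\R}\,\max_{k\in\KK}|f_k+b\ell_k|>0.
\end{equation}

{\it Step~2: Estimates}.
Take $R=8C_1\e/|\ell_j|$. For small~$\e$, Lemma~\ref{l3.5}\,(i) applies and gives
\begin{equation} \label{3.6}
S\le C(1+\e^{j-2}\Lambda).
\end{equation}
We use Lemma~\ref{l3.5}\,(ii) for $k\in\KK$, and then~\eqref{3.5} with $b=\xi(T)/T$. Since $j-1\ge m$, we obtain
$$
c\le C\e(1+S)+C\e^m\Lambda\le C\e+C\e^m\Lambda.
$$
Thus $\Lambda\ge c\e^{-m}$ for small~$\e$. As $j\ge3$, it follows from~\eqref{3.6} that $\Lambda\ge\max(4S,8R)$. By Lemma~\ref{l3.5}\,(iii),
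$$
\|\eta\|_{L^1}\ge c\e^{-1}\Lambda^2-C(1+\Lambda)\ge c\e^{-(2m+1)}.
$$
This proves Theorem~\ref{t3.1}.

\subsection{Completion of the proof of Theorem~\ref{t3.2}}
The lower bound is already attained on single harmonics, held with a fixed relative accuracy.

\begin{proposition} \label{p3.6}
There are positive numbers $\lambda$, $c$, and~$N_0$, depending only on $\nu$ and~$T$, such that
$$
\CC(\Gamma e_N,\lambda^2\Gamma)\ge cN^{2N-1}\quad\mbox{for $0<\Gamma\le1$ and $N\ge N_0$}.
$$
\end{proposition}

\begin{proof}
Let $N\ge3$, $0<\lambda\le\frac14$, $\gamma=\Gamma e_N$, $\e=\lambda^2\Gamma$, and $R=\lambda/N$. Then $4R\le1/N$ and
$$
\ell_{N+1}=\tfrac12(N+1)\Gamma,\quad f_{N+1}=0,\qquad\ell_N=0,\quad f_N=\nu N^2\Gamma.
$$
The hypotheses of Lemma~\ref{l3.5}\,(i) hold for $j=N+1$ as soon as $5C_1\lambda^2\le\lambda/8$. Dividing its conclusion by~$\Gamma$, we get
\begin{equation} \label{3.7}
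NS\le C\lambda N^2+CN^{2-N}\Lambda,
\end{equation}
where $C$ does not depend on $\lambda$, $\Gamma$, or~$N$. Lemma~\ref{l3.5}\,(ii) with $k=N$ now gives
$$
\nu TN^2\le C\lambda(NS+N^2)+CN^{3-N}\Lambda\le C\lambda N^2+CN^{3-N}\Lambda.
$$
Fixing a sufficiently small~$\lambda$, we conclude that $\Lambda\ge cN^{N-1}$. By~\eqref{3.7}, we have $\Lambda\ge\max(4S,8R)$ for large~$N$. Lemma~\ref{l3.5}\,(iii) yields
$$
\|\eta\|_{L^1}\ge cN\Lambda^2-C(1+\Lambda)\ge cN^{2N-1},
$$
as required.
\end{proof}

Given a small $\e>0$, take $N=\lfloor(\lambda^2/\e)^{1/s}\rfloor$ and $\gamma=N^{-s}e_N$. Then $\|\gamma\|_s=1$ and $\e\le\lambda^2N^{-s}$. The cost is a non-increasing function of~$\e$, so that
$$
\log\CC(\gamma,\e)\ge(2N-1)\log N-C\ge c\e^{-1/s}\log(1/\e).
$$
This proves Theorem~\ref{t3.2}.

\section{Appendix}
\label{s4}
\subsection{A moment problem}
\begin{lemma} \label{l4.1}
Let $n\ge2$, $0<\delta\le\frac1{4n}$, and $r(\theta)=2\artanh(\delta\cos\theta)$. There is a linear mapping that takes $p\in E_n$ to a smooth $2\pi$-periodic function $c(\theta)$ such that, with an absolute constant~$C$,
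$$
\sup_\theta|c|\le n^C(2/\delta)^{n-1}\|p\|,\qquad
\|\langle c\,G_re_2\rangle-Lp\|\le n^C\delta^4\|p\|.
$$
\end{lemma}

\begin{proof}
It suffices to treat $p=e_k$ with $k\le n$. In~\eqref{1.6}, we have $\tau=\delta\cos\theta$. Put $j=k-1$ and
$$
c=\frac{\chi(\theta)}{k\delta^j(1-\tau^2)},\qquad
\chi(\theta)=2^j\bigl(\cos j\theta-(j+2)\cos(j+2)\theta\bigr).
$$
The first estimate is clear. The mean value $\langle\chi\cos^i\theta\rangle$ vanishes unless $i=j+2l$ with $l\ge0$, in which case it equals
$$
\alpha_l=4^{-l}\biggl[\binom{j+2l}{l}-(j+2)\binom{j+2l}{l-1}\biggr].
$$
We see that $\alpha_0=1$ and $\alpha_1=0$. Since
$$
\binom{j+2l}{l-1}\le\binom{j+2l}{l}\le k^l\binom{2l}{l}\le(4k)^l,
$$
we also have $|\alpha_l|\le(k+1)k^l$. By~\eqref{1.6},
$$
\langle c\,G_re_1\rangle=e_k+\sum_{l\ge2}\frac{k+2l}{k}\,\alpha_l\,\delta^{2l}e_{k+2l}.
$$
As $k\delta^2\le\frac1{16}$, the $V^1$ norm of the sum is at most $2\sum_{l\ge2}(k+2l)^2(k\delta^2)^l\le Ck^4\delta^4$. It remains to apply $L$ and to recall that $LG_re_1=G_re_2$.
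\end{proof}

\subsection{A positive quadratic form}
\begin{lemma} \label{l4.2}
Let $Z'\subset E_N$ be a subspace not containing~$e_1$. Then, for any $K>0$, there is a sine polynomial $\varphi\perp E$ such that the form
$$
\Theta(y)=-(B(y),\varphi)-\|y\|^2-K(y,\varphi)^2
$$
is positive definite on~$Z'$.
\end{lemma}

\begin{proof}
We construct $\varphi$ for $Z'\cap E_k$ by induction on~$k$. For $k=1$, this space is trivial, and we take $\varphi=0$. Let $k\ge2$, and let $\varphi$ be suitable for $Z'\cap E_{k-1}$. Replacing $\varphi$ by $\varphi-\mu e_{2k}$ does not change $(y,\varphi)$ for $y\in E_k$ and, by~\eqref{1.4}, adds $\frac12\mu ky_k^2$ to~$\Theta(y)$. The original form is positive at the points of the unit sphere of $Z'\cap E_k$ where $y_k=0$. By compactness, the new one is positive on the whole sphere for large~$\mu$.
\end{proof}

\subsection{Moving test functions}
\begin{lemma} \label{l4.3}
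Let $M=(I-P_2)L^*$, $k\ge3$, and $0<R\le\frac1{2k}$. Then the series
$$
\Phi(r)=\sum_{j\ge0}\frac{r^j}{j!}M^je_k
$$
defines a smooth function from $[-R,R]$ to $V^\infty\cap E^\perp$ such that $\p_r\Phi=M\Phi$. For each integer $s\ge0$, we have
$$
[\Phi-e_k]_s\le C_sk^{s+1}R,\qquad\|M\Phi\|\le Ck,\qquad|(\Phi,e_3)|\le8(4R)^{k-3},
$$
with constants independent of $k$ and~$R$.
\end{lemma}

\begin{proof}
By~\eqref{1.3}, $[Me_i]_0\le i$, and $M^je_k$ is a combination of the functions $e_i$ with $i\ge3$ and $|i-k|\le j$. Therefore,
$$
\frac{[M^je_k]_0}{j!}\le\binom{k+j-1}{j}\le\min\bigl(k^j,2^{k+j-1}\bigr).
$$
The first bound shows that the series converges in every norm $[\,\cdot\,]_s$ for $|r|<1/k$ and that
$$
[\Phi-e_k]_s\le\sum_{j\ge1}(k+j)^s(kR)^j\le C_sk^{s+1}R.
$$
In particular, $\|M\Phi\|\le[\Phi]_1\le Ck$. Only the terms with $j\ge k-3$ contribute to $(\Phi,e_3)$. Hence, by the second bound,
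$$
|(\Phi,e_3)|\le2^{k-1}\sum_{j\ge k-3}(2R)^j\le2^k(2R)^{k-3}=8(4R)^{k-3},
$$
which is the last estimate.
\end{proof}

\addcontentsline{toc}{section}{Bibliography}
\begin{thebibliography}{BDP26}

\bibitem[AS05]{AS05}
A.~A. Agrachev and A.~V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. \textbf{7} (2005), 108--152.

\bibitem[AS06]{AS06}
A.~A. Agrachev and A.~V. Sarychev, \emph{Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing}, Comm. Math. Phys. \textbf{265} (2006), 673--697.

\bibitem[BDP26]{BDP}
R.~Buffe, A.~Duca, and H.~Parada, \emph{Global approximate controllability for the Navier--Stokes equations with finite-dimensional localized forces}, arXiv:2612.24546.

\bibitem[BG12]{BG}
N.~Boizot and J.-P. Gauthier, \emph{Motion planning for kinematic systems}, arXiv:1203.5623.

\bibitem[BM17]{BM}
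K.~Beauchard and F.~Marbach, \emph{Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations}, arXiv:1712.09790.

\bibitem[JP13]{JP}
F.~Jean and D.~Prandi, \emph{Complexity of control-affine motion planning}, arXiv:1309.2571.

\bibitem[Liu97]{Liu}
W.~Liu, \emph{An approximation algorithm for nonholonomic systems}, SIAM J. Control Optim. \textbf{35} (1997), 1328--1365.

\bibitem[Mar15]{Mar}
F.~Marbach, \emph{An obstruction to small time local null controllability for a viscous Burgers' equation}, arXiv:1511.04995.

\bibitem[MP25]{MP}
M.~Motta and D.~Prandi, \emph{Asymptotics of motion planning complexity for control-affine systems}, arXiv:2511.17130.

\bibitem[MS93]{MS}
R.~M. Murray and S.~S. Sastry, \emph{Nonholonomic motion planning: steering using sinusoids}, IEEE Trans. Automat. Control \textbf{38} (1993), 700--716.

\bibitem[Ner15]{Ner}
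V.~Nersesyan, \emph{Approximate controllability of Lagrangian trajectories of the 3D Navier--Stokes system by a finite-dimensional force}, Nonlinearity \textbf{28} (2015), 825--848.

\bibitem[RT25]{RT}
M.~Rissel and M.~Tucsnak, \emph{Approximate tracking controllability of systems with quadratic nonlinearities}, arXiv:2511.12634.

\bibitem[Shi17]{Shi}
A.~Shirikyan, \emph{Control theory for the Burgers equation: Agrachev--Sarychev approach}, arXiv:1712.09807.

\end{thebibliography}
\end{document}
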